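# Beyond Arm Elimination: Optimal Regret for Combinatorial Bandits with Constrained Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner may play any $S$ of $K$ arms, arm elimination is nearly minimax optimal, and stochastic rewards are as hard as adversarial ones. We show that constraints on the decisions overturn both facts. Suppose the learner picks one of $m$ categories and then $S$ of its $nS$ arms. We prove that the stochastic minimax regret under semi-bandit feedback is
$$\widetilde\Theta\left(\frac{\sqrt{KST}}{\min\{m^2,n,S\}^{1/4}}\right).$$
No guarantee that rests only on per-arm confidence intervals, as those of UCB and elimination do, can beat $\sqrt{KST}$. Our algorithm instead estimates the value of a category from hidden random samples of its arms. It keeps the optimal rate against oblivious adversaries, whereas adaptive adversaries force $\Theta(\sqrt{KST})$. With graph feedback, we also separate stochastic rewards from oblivious adversaries by a polynomial factor.

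## 1 Introduction

In a combinatorial bandit, the learner repeatedly selects a set of arms, earns their total reward, and observes some of the individual rewards. The unconstrained problem is well understood. Under a feedback graph with independence number $\alpha$, the adversarial regret is $\widetilde\Theta(S\sqrt T+\sqrt{\alpha ST})$ for large $T$, and the lower bound is stochastic [Wen25]. Wen, Han and Zhou [WHZ25] showed that elimination attains this rate with stochastic rewards, while UCB can miss it.

Applications usually restrict the decisions to a family $\mathcal A\subseteq\binom{[K]}S$. For such families, [WHZ25] give an elimination bound that is tight for one particular $\mathcal A$, and observe that the optimal regret depends on the structure of the family. This raises two questions.

1. Is some form of elimination optimal for each decision set?
2. For a fixed decision set and graph, does the optimal regret depend on how the rewards are generated?

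We answer the first question negatively and the second affirmatively. The main constraint we study is a common one: a recommender fills a page with $S$ items, all from one category. Elimination discards a category only after measuring most of its competitive arms accurately. A random sample can establish that the category is inferior much sooner, without ever identifying its best items.

### 1.1 Our Contributions

1. We determine the stochastic minimax regret of the category problem up to logarithmic factors, for all $m$, $S$, $n\ge2$ and $T\ge2K$. The algorithm is explicit, and its guarantee holds for every fixed reward sequence (Theorems 2.1 and 2.2).
2. On the same problem, the minimax regret against adaptive adversaries is $\Theta(\sqrt{KST})$. The same barrier applies to guarantees derived from confidence intervals (Theorems 2.3 and 2.4). Both gaps reach $\widetilde\Omega(S^{1/4})$.
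3. We construct a decision set and an undirected graph for which oblivious regret exceeds stochastic regret by a factor $\widetilde\Omega(\sqrt{\log|\mathcal A|})$, which is polynomial in $K$ (Theorem 3.1).

The table lists the coefficient of $\sqrt T$, up to logarithms.

| Problem | Stochastic | Oblivious | Adaptive |
|---|---|---|---|
| Unconstrained [Wen25, WHZ25] | $S+\sqrt{\alpha S}$ | same | same |
| Categories (Section 2) | $\sqrt{KS}/\min\{m^2,n,S\}^{1/4}$ | same | $\sqrt{KS}$ |
| Code graph (Section 3) | $q^{3/2}$ | $\ge q^{3/2}\sqrt d$ | $\ge q^{3/2}\sqrt d$ |

Consequently, no single complexity measure of the graph and decision set can characterize the regret in two of the three models. We do not characterize the regret of every decision set, and we leave open whether $S^{1/4}$ is the largest possible gap under semi-bandit feedback.

### 1.2 Related Work

**Combinatorial Bandits.** Online stochastic mirror descent (OSMD) has regret $O(\sqrt{KST})$ on every decision set [ABL14], and UCB matches this up to logarithms for stochastic rewards [KWAS15]. The rate is tight for disjoint decisions [KWAS15] and for unconstrained decisions [LKLS18]. Our stochastic lower bound uses the stopping argument of [LKLS18].

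**Stochastic and Adversarial Rewards.** Up to logarithms and regularity conditions, the theory of the decision-estimation coefficient places the stochastic and adversarial regrets of a convex model class within a factor $\sqrt{\log|\mathcal A|}$ [FRSS22, FGH23]. Theorem 3.1 exhibits a gap of this order. Its sequence of subgames is in the spirit of the contextual lower bound of [WHZ24]. Oblivious and adaptive adversaries are known to differ for mistake bounds [FHMM24] and for simultaneous guarantees against several benchmarks [MZ21, QW26, Zha26]. Our results concern ordinary regret against one fixed decision.

**Techniques.** Estimating an optimal value can be easier than finding an optimizer, as [KVB20] showed for contextual bandits. Our estimator is a form of multilevel Monte Carlo [Gil08, RG15]. Paying for small sampling probabilities with negative regret comes from corralling [ALNS17]. Our category selector builds on multi-scale experts [BDHN19] and a variant of the shrinking dartboard [GVW10].

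### 1.3 Notations

Sets are identified with their indicator vectors. The symbol $C$ denotes an absolute constant that may change between occurrences. A tilde hides powers of $\log(KT)$. For an interval $I$ of rounds, $R(I)=\sum_{t\in I}r_t$ is the vector of cumulative rewards.

## 2 Combinatorial Bandits with Category Constraints

### 2.1 Problem Formulation

In round $t\le T$, the learner chooses $V_t\in\mathcal A$, earns $\langle r_t,V_t\rangle$ with $r_t\in[0,1]^K$, and observes $r_{t,i}$ for $i\in V_t$. Its regret is
$$\max_{V\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle r_t,V-V_t\rangle .$$
We consider three reward models.

- *Stochastic:* the vectors $r_t$ are i.i.d. Their coordinates may be dependent.
- *Oblivious:* the sequence $(r_t)$ is fixed in advance.
- *Adaptive:* the law of $r_t$ may depend on earlier decisions and rewards.

The corresponding minimax regrets satisfy $\mathsf R^{\rm sto}_T\le \mathsf R^{\rm obl}_T\le \mathsf R^{\rm ada}_T$.

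In the *category problem*, the $K=mnS$ arms are partitioned into sets $C_1,\dots,C_m$ of size $nS$, where $n\ge2$ is an integer. A decision is an $S$-subset of one category. The value of category $a$ on an interval $I$ is
$$h_a(I)=\max_{V\subseteq C_a,\ |V|=S}\langle R(I),V\rangle .$$
For $x\in\operatorname{conv}\mathcal A$, put $x^a=S^{-1}\sum_{i\in C_a}x_i$. To play a decision with mean $x$, draw category $a$ with probability $x^a$, then an $S$-subset of it with marginals $x_i/x^a$.

### 2.2 A Sampling-based Algorithm

We first explain the rate informally. Learning a category to accuracy $\Delta$ per arm costs regret about $Sn/\Delta$. Sampling estimates its value to the finer accuracy $S\varepsilon$ in about $\max\{1,n/S\}/\varepsilon^2$ rounds, each costing $S\Delta$. The best choice is $\Delta=\varepsilon\sqrt{\min\{n,S\}}$. Rejecting a category is then cheaper than by elimination by a factor $\sqrt{\min\{n,S\}}$, and the worst-case regret improves by the square root of this factor.

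Padding with zero rewards lets us assume that $T\ge4$ is a power of two. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=C_0\log(KT),\qquad L=\lfloor\log_2K\rfloor,\qquad \gamma=\frac{n^{-1/2}+S^{-1/2}}8,$$
$$\theta=\frac{252\Lambda^3}{\gamma},\qquad A=4\Lambda^2,\qquad b_0=4A\sqrt\theta\,(\sqrt K+S\sqrt m)+\Lambda S\sqrt n .$$

The algorithm has three components.

- A *scout* learns slowly and supplies a point $x_t\in\operatorname{conv}\mathcal A$ at which exploration is affordable.
- *Probes* oversample hidden sets of arms, while playing $x_t$ on average over those sets.
- A *selector* chooses the category to exploit. Its *experts* are pairs $e=(a,b)$ with $a\in[m]$ and $b\in\{b_0,2b_0,4b_0,\dots,4Tb_0\}$, where $b$ is a guess for the scale of the estimation error. It divides time online into *stays*, on each of which its expert is constant.

> **Algorithm 1.** Let $J_0=[K]$. For $l<L$, form $J_{l+1}$ by keeping each arm of $J_l$ independently with probability $1/2$. In each round $t$:
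>
> 1. Obtain $x_t$ from the scout and $e_t=(a_t,b_t)$ from the selector.
> 2. Independently draw the type of the round.
>    - *Scout*, with probability $\gamma$: play a decision with mean $x_t$.
>    - *Probe of level $l$*, with probability $\gamma/(L+1)$ for each $0\le l\le L$: draw $a$ with probability $x_t^a$. Play an $S$-subset of $C_a$ with the marginals given by Lemma 2 for $y=(x_{t,i}/x_t^a)_{i\in C_a}$ and $J_l\cap C_a$.
>    - *Exploit*, with probability $1-2\gamma$: follow OSMD on $C_{a_t}$. It is restarted at each stay and sees only the exploit rounds of that stay.
> 3. Update the scout using scout observations only. Compute (1) and (2) below, and give the gains $g_t$ to the selector.

**Estimating a category.** Fix a category $a$ and an interval $I$ ending at the current round. Let $\underline x_i$ and $\underline x^a$ be the smallest values of $x_{t,i}$ and $x_t^a$ so far. Define
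$$\sigma_i^2=\frac{\theta|I|}{\underline x_i},\quad \beta^2=\theta K|I|,\quad \rho_i=\frac{A\sigma_i^2}\beta,\quad l_i=\max\Big\{0,\Big\lfloor\log_2\min\Big(\frac{\underline x^a}{\underline x_i},K\underline x_i\Big)\Big\rfloor\Big\}.$$
For $l\le l_i$ and $i\in J_l$, let $\widehat R_i^l$ be the importance-weighted estimate of $R_i(I)$ from the level-$l$ probes, clipped to $[0,|I|]$. For $\tau\in\{0,1,\dots,|I|\}$, put $f_i^{-1}(\tau)=0$ and
$$f_i^l(\tau)=\Big(\max_{k\le l}\big(\widehat R^k_i-2^{-k/2}\sigma_i\big)-\rho_i-\tau\Big)_+,\qquad Z_i(\tau)=\sum_{l=0}^{l_i}2^l\,\mathbf 1[i\in J_l]\big(f_i^l(\tau)-f_i^{l-1}(\tau)\big).$$
The estimate of $h_a(I)$ is
$$\underline h_a(I)=\min_\tau\Big\{S\tau+\sum_{i\in C_a}Z_i(\tau)\Big\}-A\beta-S.\tag{1}$$
It is modeled on the identity $h_a(I)=\min_{\tau\ge0}\{S\tau+\sum_{i\in C_a}(R_i(I)-\tau)_+\}$.

**Crediting the experts.** For $e=(a,b)$, let $H_e(0)=0$. Let $H_e(t)$ be the number
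$$\min_{0\le s<t}\big\{H_e(s)+\underline h_a((s,t])+b\sqrt{t-s}\big\},\tag{2}$$
clipped to $[H_e(t-1),H_e(t-1)+S]$. The gain of $e$ is $g_t(e)=H_e(t)-H_e(t-1)\in[0,S]$.

Information flows in one direction. The scout never sees the sets $J_l$, and neither the scout nor the probes depend on the selector.

### 2.3 Algorithmic Properties

Fix a reward sequence and a best decision $V^*\subseteq C_{a^*}$. The following random variable measures how far the scout ever neglects $V^*$:
$$\Xi=1+\frac1K\sum_{i\in V^*}\frac1{\min_{t\le T}x_{t,i}}+\frac1{m\min_{t\le T}x_t^{a^*}} .$$
The first lemma says that such neglect is paid for by negative regret.

**Lemma 1.** *For every $c>0$ there is a scout such that $\Xi\le3T$ and*
$$\mathbb E\Big[\sum_t\langle r_t,V^*-x_t\rangle+c\,\Xi\Big]\le C\big(\sqrt{KST\Lambda/\gamma}+c\Lambda\big).$$

Next, oversampling a hidden set costs almost nothing in expectation.

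**Lemma 2.** *Let $y\in(0,1]^{C_a}$ have sum $S$, and let $J$ contain each arm of $C_a$ independently with probability $2^{-l}$. There is $z=z(y,J)\in(0,1]^{C_a}$ with sum $S$ such that $\|\mathbb Ez-y\|_1\le Ke^{-\Lambda}$. With probability at least $1-e^{-\Lambda}$,*
$$z_i\ge\frac{\min\{2^ly_i,1\}}{14\Lambda}\qquad\text{for all }i\in J .$$

The main estimate has an error of scale $\sqrt K+S\sqrt m$. Summing per-arm confidence widths would give $\sqrt{KS}$.

**Lemma 3.** *With probability at least $1-1/(KT)$, the following hold for all categories $a$ and intervals $I$:*

(A) $\underline h_a(I)\le h_a(I)$;

(B) $\underline h_{a^*}(I)\ge\langle R(I),V^*\rangle-b_0\Xi\sqrt{|I|}$.

Finally, the selector can afford to relearn its category at each stay.

**Lemma 4.** *There is a selector with the following guarantee. For every fixed sequence of gains in $[0,S]$ and every expert $e=(a,b)$,*
$$\mathbb E\Big[\sum_t\big(g_t(e)-g_t(e_t)\big)+2\sum_{\text{stays }I}b_I\sqrt{|I|}\Big]\le C\Lambda^4b\sqrt T,$$
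*where $b_I$ is the second coordinate of the expert used on $I$.*

### 2.4 Regret Bounds

**Theorem 2.1 (Upper bound).** *For every fixed reward sequence, and hence for stochastic rewards, Algorithm 1 has regret*
$$\widetilde O\left(\frac{\sqrt{KST}}{\min\{m^2,n,S\}^{1/4}}\right).$$

This rate cannot be improved in any parameter regime.

**Theorem 2.2 (Stochastic lower bound).** *If $T\ge2K$, then*
$$\mathsf R^{\rm sto}_T=\Omega\left(\frac{\sqrt{KST}}{\min\{m^2,n,S\}^{1/4}}\right).$$

An adaptive adversary can make a profitable category look exactly like noise. This removes the entire saving.

**Theorem 2.3 (Adaptive adversaries).** *If $T\ge2K$, then $\mathsf R^{\rm ada}_T=\Theta(\sqrt{KST})$.*

For example, when $m=n=S$, the stochastic and oblivious regrets are $\widetilde\Theta(S^{7/4}\sqrt T)$, while the adaptive regret is $\Theta(S^2\sqrt T)$.

### 2.5 Suboptimality of UCB and Elimination

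Let $\bar r_{t,i}$ and $N_{t,i}$ be the empirical mean and observation count of arm $i$. Call a policy *$B$-certified* if, for every $\mu\in[0,1]^K$,
$$\sum_t\Big(\max_V\langle\mu,V\rangle-\langle\mu,V_t\rangle\Big)\le B$$
on every run in which $|\bar r_{t,i}-\mu_i|\le N_{t,i}^{-1/2}$ whenever $N_{t,i}\ge1$.

The usual analyses of UCB and elimination, including those in [WHZ25], prove bounds of this kind. They argue deterministically on a concentration event with wider intervals. For instance, combinatorial UCB is $\widetilde O(\sqrt{KST})$-certified when $T\ge KS$.

**Theorem 2.4.** *Let $m\ge2$, $n\ge4$ and $0<B\le ST/16$. Every $B$-certified policy has regret at least $KST/(128B)$ on some instance with deterministic, constant rewards. In particular, $B\ge\sqrt{KST/128}$.*

Thus a policy with the customary certificate $B=\widetilde O(\sqrt{KST})$ actually incurs regret $\widetilde\Omega(\sqrt{KST})$. A sharper analysis cannot make it optimal.

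## 3 Constrained Decisions with Graph Feedback

### 3.1 Problem Formulation

Now the learner also observes all neighbors of its chosen arms in a graph $G$. We define $G$ and $\mathcal A$ from a Reed–Solomon code.

Fix $d\ge2$ and a prime $q\in[d^3,2d^3]$. The arms are tuples $(j,u,g,c)\in[d]\times\mathbb F_q^3$, and $j$ is called the *layer*. For a word $w\in\mathbb F_q^d$, let
$$P_{w,j}(u)=\sum_{k<j}w_ku^{k-1},\qquad V_w=\big\{(j,u,P_{w,j}(u),w_j):j\in[d],\ u\in\mathbb F_q\big\}.$$
Take $\mathcal A=\{V_w\}$, so that $K=dq^3$, $S=dq$ and $\log|\mathcal A|=d\log q$. The graph has all self-loops, and joins $(j,u,g,c)$ to $(j,u,g',c')$ whenever $g\ne g'$.

### 3.2 Regret Bounds

**Theorem 3.1.** *For this pair $(G,\mathcal A)$ and all $T\ge K$,*
$$\mathsf R_T^{\rm sto}=\widetilde\Theta(q^{3/2}\sqrt T),\qquad \mathsf R_T^{\rm obl}=\Omega(q^{3/2}\sqrt{dT}).$$

Two words that differ in some coordinate jointly observe almost all arms in the later layers. A stochastic learner therefore faces just one poorly observed layer in each elimination phase. An oblivious adversary can present all $d$ layers in turn, while keeping a single word optimal throughout.

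## References

- [ABL14] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [ALNS17] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.
- [BDHN19] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*, 2019.
- [FGH23] D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT 2023.
- [FHMM24] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453.
- [FRSS22] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.
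- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- [GVW10] S. Geulen, B. Vöcking, M. Winzen. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.
- [KVB20] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS 2020.
- [KWAS15] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS 2015.
- [LKLS18] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. NeurIPS 2018.
- [MZ21] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
- [QW26] J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- [RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
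- [Wen25] Y. Wen. Adversarial combinatorial semi-bandits with graph feedback. arXiv:2502.18826.
- [WHZ24] Y. Wen, Y. Han, Z. Zhou. Stochastic contextual bandits with graph feedback: from independence number to MAS number. NeurIPS 2024.
- [WHZ25] Y. Wen, Y. Han, Z. Zhou. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992.
- [Zha26] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

## Appendix A. Combinatorial Bandits with Category Constraints

The standard facts (F1)–(F4) are stated in Appendix C.

### A.1 Proof of Lemma 1

Let $x_1=(S/K)\mathbf 1$ and $\mathcal P=(1-1/T)\operatorname{conv}\mathcal A+x_1/T$. Consider $K+m$ linear forms $\phi_j$: the forms $x\mapsto x_i$, with weight $\nu_j=1/K$, and the forms $x\mapsto x^a$, with weight $\nu_j=1/m$. The weights sum to $2$. On $\mathcal P$ we have $\phi_j(x)\ge\phi_j(x_1)/T$, which gives $\Xi\le3T$.

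Write $\underline\phi_{t,j}=\min_{s\le t}\phi_j(x_s)$. Let $\psi(z)=z-1-\log z$ for $z<1$, and $\psi(z)=0$ otherwise. This function is convex and continuously differentiable. With $D$ the relative entropy, the scout uses
$$\widehat\ell_{t,i}=\frac{(1-r_{t,i})\,\mathbf 1[t\text{ is a scout round},\ i\in V_t]}{\gamma x_{t,i}},$$
$$x_{t+1}=\arg\min_{x\in\mathcal P}\Big\{\langle\widehat\ell_t,x\rangle+\frac{D(x,x_t)}\eta+2c\sum_j\nu_j\,\psi\Big(\frac{\phi_j(x)}{\underline\phi_{t,j}}\Big)\Big\}.$$
At $x_{t+1}$, the gradient of the last term is $-v_t$, where
$$v_t=2c\sum_j\nu_j\Big(\frac1{\underline\phi_{t+1,j}}-\frac1{\underline\phi_{t,j}}\Big)\phi_j .$$
Let $u=(1-1/T)V^*+x_1/T$. First-order optimality, the three-point identity and (F3) give
$$\langle\widehat\ell_t,x_t-u\rangle+\langle v_t,u\rangle\le\langle v_t,x_{t+1}\rangle+\frac{D(u,x_t)-D(u,x_{t+1})}\eta+\frac\eta2\sum_ix_{t,i}\widehat\ell_{t,i}^{\,2}.\tag{3}$$

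A term of $v_t$ is nonzero only if $\phi_j(x_{t+1})=\underline\phi_{t+1,j}$. Using $1-z\le\log(1/z)$ and telescoping,
$$\sum_t\langle v_t,x_{t+1}\rangle=2c\sum_{t,j}\nu_j\Big(1-\frac{\underline\phi_{t+1,j}}{\underline\phi_{t,j}}\Big)\le4c\log T .$$
Also, $u\ge V^*/2$ and $\sum_j\nu_j\phi_j(V^*)/\phi_j(x_1)=2$. Hence $\sum_t\langle v_t,u\rangle\ge c(\Xi-3)$.

Sum (3) and take expectations. We have $D(u,x_1)\le S\log K$ and $\mathbb E\sum_ix_{t,i}\widehat\ell_{t,i}^{\,2}\le K/\gamma$, and replacing $u$ by $V^*$ costs at most $S$. The choice $\eta=\sqrt{\gamma S\Lambda/(KT)}$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $u_i=\min\{y_i,1-y_i\}$ and $W=\sum_iu_i>0$. We first find a probability vector $\pi$ with
$$\pi_i\max\{W,1\}\le2y_i,\qquad \pi_iW\le2(1-y_i).\tag{4}$$
If $W\ge1$, take $\pi=u/W$. Otherwise let $H=\{i:y_i\ge1/2\}$. The integer $|H|-S=\sum_{i\in H}u_i-\sum_{i\notin H}u_i$ has absolute value below one, so it vanishes. Then $\pi_i=2u_i\mathbf 1[i\in H]/W$ is a probability vector satisfying (4).

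Set $\kappa=1/(14\Lambda)$ and
$$v_i=\min\{2^ly_i,1-y_i\},\qquad d_i=(\mathbf 1[i\in J]-2^{-l})v_i,\qquad z'_i=y_i+\kappa\Big(d_i-\pi_i\sum_jd_j\Big).$$
Then $\sum_iz'_i=S$ and $\mathbb Ez'=y$. Since $2^{-l}v_i\le u_i$, fact (F2) gives $-W\le\sum_jd_j\le2W+\Lambda$ with probability at least $1-e^{-\Lambda}$. On this event, (4) yields
$$\frac{y_i}2+\kappa v_i\mathbf 1[i\in J]\ \le\ z'_i\ \le\ y_i+3\kappa(1-y_i)\ \le\ 1 .$$
For $i\in J$, the left side is at least $\kappa(y_i+v_i)\ge\kappa\min\{2^ly_i,1\}$.

Take $z=z'$ on this event and $z=y$ otherwise. The bias bound follows from $\|z'-y\|_1\le K$. ∎

### A.3 Proof of Lemma 3

Each probabilistic assertion below fails with probability $O(e^{-\Lambda})$, and there are $(KT)^{O(1)}\Lambda$ of them. For large $C_0$, they all hold with the required probability. In particular, the scout is independent of the sets $J_l$, so the lower bound of Lemma 2 holds for all rounds, categories and levels. Fix $a$ and $I$, and put $\omega^2=\theta|I|/\underline x^a$.

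**Individual arms.** Let $l\le l_i$ and $i\in J_l$. Since $2^l\underline x_i\le\underline x^a$, the conditional probability that a round of $I$ is a level-$l$ probe containing $i$ is at least $\gamma2^l\underline x_i/(14\Lambda^2)$.

For each dyadic $p$ in the possible range, apply Freedman's inequality to the rounds in which this probability is at least $p$. The deviation is at most $\sqrt{2\Lambda|I|/p}+\Lambda/p$. If all rounds of $I$ qualify, the clipped estimate therefore has error at most $3\sqrt{\Lambda|I|/p}$. Choosing $p$ within a factor two of the lower bound gives
$$|\widehat R_i^l-R_i(I)|\le2^{-l/2}\sigma_i .$$
Fix $\tau$, and write $f_i=(R_i(I)-\rho_i-\tau)_+$ and $\epsilon_i^l=f_i-f_i^l$. It follows that
$$0\le f_i^{l-1}\le f_i^l\le f_i,\qquad \epsilon_i^l\le2\cdot2^{-l/2}\sigma_i.\tag{5}$$
Thus $Z_i\ge0$, and $Z_i=0$ whenever $f_i=0$. The definition of $l_i$ also gives
$$2^{l_i}\sigma_i^2\le\beta^2\ \text{ if }l_i\ge1,\qquad 2^{-l_i/2}\sigma_i\le\sqrt2\,\big(\omega+\sigma_i^2/\beta\big).\tag{6}$$

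**Sums over a set.** Let $U\subseteq C_a$ and $\tau$ be determined by the rewards and the scout. Put $v(U)=\beta+\sum_{i\in U}\sigma_i^2/\beta$. We claim that
$$-2A\,v(U)-6|U|\omega\ \le\ \sum_{i\in U}(Z_i-f_i)\ \le\ A\,v(U).\tag{7}$$
Summation by parts gives
$$Z_i-f_i=\sum_{l<l_i}2^l\,\mathbf 1[i\in J_l]\big(2\cdot\mathbf 1[i\in J_{l+1}]-1\big)\epsilon_i^l\ -\ 2^{l_i}\mathbf 1[i\in J_{l_i}]\,\epsilon_i^{l_i}.\tag{8}$$

Condition on the scout, the round types, $J_0,\dots,J_l$, and the probes of levels at most $l$. The signs in the level-$l$ terms of (8) are then independent and uniform. By Hoeffding's inequality and (5), these terms sum over $U$ to at most $\sqrt{8\Lambda Y_l}$ in absolute value, where
$$Y_l=\sum_{i\in U\cap J_l,\ l_i>l}2^l\sigma_i^2 .$$
Conditionally on the scout alone, (6) and (F2) give $Y_l\le2\sum_{i\in U}\sigma_i^2+\Lambda\beta^2\le2\Lambda v(U)^2$. All levels together therefore contribute at most $4\Lambda^2v(U)=A\,v(U)$ in absolute value.

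The last term of (8) is nonpositive, with magnitude at most $2\cdot2^{l_i/2}\sigma_i\mathbf 1[i\in J_{l_i}]$. This bound is at most $2\beta$ if $l_i\ge1$, and is determined by the scout if $l_i=0$. By (F2) and (6), its sum over $U$ is at most
$$4\sum_{i\in U}2^{-l_i/2}\sigma_i+2\Lambda\beta\le6|U|\omega+A\,v(U).$$
This proves (7).

**Proof of (A).** Let $\tau$ be the least nonnegative integer for which $U=\{i\in C_a:R_i(I)-\rho_i>\tau\}$ has at most $S$ elements. Outside $U$ we have $Z_i=0$. Since $A\,v(U)=A\beta+\sum_{i\in U}\rho_i$, inequality (7) gives
$$\underline h_a(I)\le\sum_{i\in U}R_i(I)+(S-|U|)\tau-S .$$
If $\tau=0$, this is at most $h_a(I)$. Otherwise more than $S$ arms have $R_i(I)>\tau-1$, and completing $U$ with such arms gives the same conclusion.

**Proof of (B).** Apply (7) to $U=V^*$ for every $\tau$, and discard the nonnegative terms $Z_i$ with $i\notin V^*$. As $\tau+f_i\ge R_i(I)-\rho_i$ and $\omega\ge1$,
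$$\underline h_{a^*}(I)\ge\langle R(I),V^*\rangle-3A\,v(V^*)-7S\omega .$$
Finally, $v(V^*)\le\Xi\sqrt{\theta K|I|}$ and $\omega\le\Xi\sqrt{\theta m|I|}$. ∎

### A.4 Proof of Lemma 4

Number the rounds $0,\dots,T-1$, and write $b_e$ for the second coordinate of $e$. We first bound the cost of following arbitrary distributions $p_0,\dots,p_T$ on the experts, and then choose the distributions.

**Sampling.** Maintain a uniform point $(e_t,u_t)$ of the region $\{(e,u):0<u\le p_t(e)\}$. Keep it if $u_t\le p_{t+1}(e_t)$. Otherwise begin a new stay, and redraw it uniformly from $\{(e,u):p_t(e)<u\le p_{t+1}(e)\}$. Uniformity is preserved, so $e_t\sim p_t$.

For a dyadic interval $I=[s,s')$ and an expert $e$, let $\bar p_I$ be the average of $p_t(e)$ over $I$. Suppressing $e$, define
$$\delta_I=(\sqrt{p_s}-\sqrt{p_{s'}})^2,\qquad \mu_I=\max_{s\le t\le s'}(\sqrt{p_s}-\sqrt{p_t})^2,\qquad Q_I=\frac{|I|\bar p_I}{\sqrt T}+\sqrt T\mu_I .$$
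The stay containing $s$ uses $e$ and is ended by a redraw before or at time $s'$ with probability
$$p_s-\min_{s\le t\le s'}p_t\ \le\ 2\sqrt{p_s\mu_I}\ \le\ 2\sqrt{\bar p_I\mu_I}+2\mu_I\ \le\ \frac{3Q_I}{\sqrt{|I|}} .$$

Charge each nonfinal stay of length in $[2^j,2^{j+1})$ to the dyadic interval of length $2^j$ that contains its last round. The stay contains the first round of that interval. For the final stay, use $\sqrt T\,p_{T-1}\le8Q_{[0,T)}$. Altogether,
$$\mathbb E\sum_{\rm stays}2b_I\sqrt{|I|}\le26\sum_eb_e\sum_{I\ \rm dyadic}Q_I(e).$$
Binary decomposition of $[s,t)$ and Cauchy–Schwarz give $\mu_I\le\Lambda\sum_{I'\subseteq I}\delta_{I'}$, where the sum is over dyadic intervals. With $B=26\Lambda^2$, we conclude that
$$\mathbb E\sum_{\rm stays}2b_I\sqrt{|I|}\le B\sum_eb_e\Big(\frac1{\sqrt T}\sum_{t<T}p_t(e)+\sqrt T\sum_{I\ \rm dyadic}\delta_I(e)\Big).\tag{9}$$

**Choosing the distributions.** Put $\lambda_e=2Bb_e\sqrt T$ and
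$$\ell_t(e)=S-g_t(e)+\frac{2Bb_e}{\sqrt T},\qquad D(p,p')=\sum_e\lambda_e\Big(p(e)\log\frac{p(e)}{p'(e)}-p(e)+p'(e)\Big).$$
Start from $p_0(e)\propto1/b_e$. Each update is anchored at the start of every dyadic interval that has just ended:
$$p_{t+1}=\arg\min_{p}\Big\{\langle\ell_t,p\rangle+\sum_{s:\ [s,t+1)\ \rm dyadic}D(p,p_s)\Big\}.$$
For the point mass $u$ at the comparator $(a,b)$, optimality gives
$$\langle\ell_t,p_{t+1}-u\rangle\le\sum_s\big[D(u,p_s)-D(u,p_{t+1})-D(p_{t+1},p_s)\big].$$
By (F3), $b_e\ge S$ and $T\ge4$,
$$\langle\ell_t,p_t-p_{t+1}\rangle-\tfrac12D(p_{t+1},p_t)\le\sum_e\frac{p_t(e)\ell_t(e)^2}{\lambda_e}\le\frac{S+B\sum_eb_ep_t(e)}{\sqrt T}.$$
Add these inequalities and sum over $t$. The terms $D(u,\cdot)$ telescope at each dyadic scale, leaving
$$\sum_t\langle g_t,u-p_t\rangle+\frac B{\sqrt T}\sum_{t,e}b_ep_t(e)+\frac12\sum_{[s,s')\ \rm dyadic}D(p_{s'},p_s)\le\Lambda D(u,p_0)+(2B+1)b\sqrt T .$$
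By (F3), the last two terms on the left dominate the right side of (9). Finally, $\sum_eb_ep_0(e)\le\Lambda b_0$ and $\log(1/p_0(e))\le\Lambda$, so $D(u,p_0)\le4B\Lambda b\sqrt T$. ∎

### A.5 Regret Upper Bound

*Proof of Theorem 2.1.* For each $(a,I)$, fix a decision attaining $h_a(I)$. By Hoeffding's inequality, with probability at least $1-1/(KT)$, each of these decisions earns at least $(1-2\gamma)h_a(I)-S\sqrt{\Lambda|I|}$ on the exploit rounds of $I$.

Condition on the round types, the hidden sets, the scout and the probes, and assume this event and that of Lemma 3. The gains $g_t$ are now a fixed sequence.

Two inductions on $t$ apply to (2). First, Lemma 3(A) and the monotonicity of $h_a((s,t])$ in $t$ give, for $e=(a,b)$,
$$H_e(t)-H_e(s)\le h_a((s,t])+b\sqrt{t-s}.\tag{10}$$
Second, choose an expert $e^*=(a^*,b^*)$ with $b_0\Xi\le b^*\le2b_0\Xi$. Lemma 3(B) and $\langle r_t,V^*\rangle\le S$ give
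$$H_{e^*}(t)\ge\langle R((0,t]),V^*\rangle.\tag{11}$$

Once we also condition on the selector, each copy of OSMD faces a fixed sequence. By (F1), its expected reward on a stay $I$ with expert $e=(a,b)$ is at least
$$(1-2\gamma)h_a(I)-S\sqrt{\Lambda|I|}-CS\sqrt{n|I|}\ \ge\ (1-2\gamma)\Big(\sum_{t\in I}g_t(e)-2b\sqrt{|I|}\Big).$$
Here we used (10), $b\ge b_0$ and $\gamma\le1/4$. Averaging over the selector, Lemma 4 and (11) show that the exploit rounds earn at least
$$(1-2\gamma)\sum_t\langle r_t,V^*\rangle-C\Lambda^4b_0\Xi\sqrt T .$$
The excluded events change the expectation by $O(1)$.

Since $x_t$ and $r_t$ are independent of the hidden sets, Lemma 2 shows that scout and probe rounds together earn at least $2\gamma\,\mathbb E\sum_t\langle r_t,x_t\rangle-1$. The regret is therefore at most
$$2\gamma\,\mathbb E\Big[\sum_t\langle r_t,V^*-x_t\rangle+c\,\Xi\Big]+O(1),\qquad c=\frac{C\Lambda^4b_0\sqrt T}{2\gamma}.$$
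Run the scout with this $c$. Lemma 1 gives regret $\widetilde O(\sqrt{\gamma KST}+b_0\sqrt T)$. Because $\sqrt K+S\sqrt m=8\gamma\sqrt{KS}$ and $S\sqrt n=\sqrt{KS/m}$, this equals $\widetilde O\big(\sqrt{KST}\,(\sqrt\gamma+m^{-1/2})\big)$. ∎

### A.6 Stochastic Lower Bound

*Proof of Theorem 2.2.* If $S=1$, this is the $K$-armed bandit bound [ACFS02]. If $n<256$, the claimed rate is $\Theta(S\sqrt{mT})$. For $m\ge2$, it follows by giving all arms of a category the same reward. For $m=1$, give two disjoint decisions the per-arm rewards $X_t$ and $1-X_t$, give other arms zero, and apply the two-point bound to $X_t\sim\mathrm{Bern}(\frac12\pm\frac1{8\sqrt T})$.

Now let $S\ge2$ and $n\ge256$. Put $s=\lceil S/2\rceil$ and $k=\min\{n,S\}$. Fix an integer $\tau\ge n$, and let $\Delta=\sqrt{n/(2^{13}\tau)}$.

Divide each category into $s$ *groups* of $n$ arms and $n$ *blocks* of $S-s$ arms. Each group independently has a uniformly random *good* arm, of mean $\frac12+\Delta$. Every other arm has mean $\frac12$. Rewards are Bernoulli and independent, except that all arms of a block share one reward. Let $\mathbb P_0$ denote the resulting law. Each round has regret $\Delta$ times the number of good arms missed in the chosen category.

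**Finding the good arms is slow.** We claim that the first $\tau$ visits to a category contain at most $0.26\,s\tau$ pulls of good arms in expectation.

Fix a group. Stop at the $\tau$-th visit, when the group has received at least $15\tau$ pulls, or at time $T$, whichever comes first. Let $N_j\le\tau$ count the pulls of its $j$-th arm until then, so that $\sum_jN_j\le16\tau$. Let $\mathbb Q$ be the law in which this group has no good arm. By (F4),
$$\mathbb E_0[N_j\mid j\text{ is good}]\le\mathbb E_{\mathbb Q}N_j+\tau\sqrt{2\Delta^2\,\mathbb E_{\mathbb Q}N_j}.$$
The average over $j$ is at most $16\tau/n+\tau\sqrt{32\Delta^2\tau/n}\le\tau/8$. At most $S/15\le2s/15$ groups reach $15\tau$ pulls during the first $\tau$ visits, and each adds at most $\tau$ further good pulls. Since $\frac18+\frac2{15}<0.26$, the claim follows.

Apply the claim with $\tau=T$, after setting all rewards outside $C_1$ to zero. This gives $\mathsf R_T^{\rm sto}\ge0.74\,s\Delta T=\Omega(\sqrt{KST/m})$.

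**Every category must be tested.** Return to $\mathbb P_0$, and take $\tau=\lfloor T/(2m\sqrt k)\rfloor\in[n,T/2]$. Let $T_a$ count the visits to category $a$. If $\mathbb P_0(T_a\ge\tau)\ge\frac12$ for every $a$, the claim gives regret at least
$$0.24\,ms\Delta\tau=\Omega(\sqrt{KST}/k^{1/4}).$$

Otherwise fix $a$ with $\mathbb P_0(T_a<\tau)>\frac12$. A decision meets at most $k$ blocks. Some block of $C_a$ is therefore observed at most $\tau k/n$ times in expectation during the first $\tau$ visits. Raise its mean by $\varepsilon=\sqrt{n/(32k\tau)}$.

By (F4), the law of the history stopped at the $\tau$-th visit changes by at most $\frac14$ in total variation. Thus $T_a<\tau$ still has probability at least $\frac14$. Every round outside $C_a$ now costs at least $(S-s)\varepsilon\ge S\varepsilon/3$. The regret is at least $ST\varepsilon/24=\Omega(\sqrt{KST}/k^{1/4})$.

In each case, some fixed choice of the good arms attains the average. ∎

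### A.7 Adaptive Lower Bound

*Proof of Theorem 2.3.* The upper bound is (F1). By Theorem 2.2, we may assume $n\ge256$.

Fix a policy. When all rewards are independent fair coins, some category is visited at most $T/m$ times in expectation. Give the arms of this category independent labels $\xi_i\sim\mathrm{Bern}(1/n)$. Put $N=\lceil32T/(mn)\rceil$ and $\varepsilon=(8N)^{-1/2}$. For these arms, draw independently
$$r_{t,i}\sim\mathrm{Bern}\big(\tfrac12+\varepsilon(\xi_i-p_{t,i})\big).$$
Here $p_{1,i}=1/n$, and $p_{t,i}$ changes only when $i$ is pulled, by the rule
$$p_{t+1,i}=p_{t,i}\big(1+2\varepsilon(1-p_{t,i})(2r_{t,i}-1)\big).$$
All other arms receive fair coins.

By Bayes' rule and induction, the labels are independent given the learner's history, with means $p_{t,i}$. Averaged over the labels, the observed rewards are therefore exactly independent fair coins. So the learner earns $ST/2$ in expectation, and it still visits the chosen category at most $T/m$ times in expectation.

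Fix $t$. Let $N_i$ count the earlier pulls of $i$, and let $Y_i$ be its posterior mean after $\min\{N_i,N\}$ pulls. Each pull multiplies the conditional second moment by at most $1+4\varepsilon^2$, so $\mathbb EY_i^2\le e^{1/2}/n^2\le2/n^2$. Optional stopping and $p_{t,i}\le1$ give
$$\mathbb Ep_{t,i}^2\le\mathbb EY_i^2+\mathbb E\big[Y_i\mathbf 1[N_i\ge N]\big].$$
Also, $\sum_i\mathbb P(N_i\ge N)\le ST/(mN)\le nS/32$. Cauchy–Schwarz now yields
$$\sum_i\mathbb E[\xi_ip_{t,i}]=\sum_i\mathbb Ep_{t,i}^2\le\frac{2S}n+\frac S4 .$$

Split the category into $S$ groups of size $n$. From each group, let $V(\xi)$ take an arm with label one if there is one, and the first arm otherwise. Since $\mathbb Ep_{t,i}=1/n$,
$$\mathbb E\langle r_t,V(\xi)\rangle-\frac S2\ge\varepsilon S\Big(1-\frac1e-\frac3n-\frac14\Big)\ge\frac{\varepsilon S}3 .$$
Some fixed $\xi$ thus defines an adaptive adversary against which the regret to the fixed decision $V(\xi)$ is at least $\varepsilon ST/3=\Omega(\sqrt{KST})$. ∎

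### A.8 Suboptimality of Certified Policies

*Proof of Theorem 2.4.* Fix a decision $V_0\subseteq C_1$. Let $\varepsilon=2B/(ST)\le1/8$ and $N=\min\{T/2,\,1/(16\varepsilon^2)\}$. Consider any run on the constant rewards $\frac12\mathbf 1+\varepsilon V_0$.

Suppose another category has $S$ arms that are each pulled fewer than $N$ times. Let $\mu$ be the reward vector with these arms raised by $4\varepsilon$. The run satisfies the confidence condition for $\mu$. Yet its regret under $\mu$ is at least
$$4\varepsilon ST-\varepsilon ST-4\varepsilon SN\ge\varepsilon ST=2B,$$
a contradiction.

Hence at least $(m-1)(n-1)SN$ pulls occur outside $C_1$. There are only $ST$ pulls in total, so $N\ne T/2$. Each pull outside $C_1$ costs $\varepsilon$, and the true regret is at least $\varepsilon KN/4=KST/(128B)$. The run also satisfies the confidence condition for the true means, so this quantity is at most $B$. ∎

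## Appendix B. Constrained Decisions with Graph Feedback

This appendix proves Theorem 3.1.

### B.1 Stochastic Upper Bound

Run elimination over words, in phases with parameter $N=d^2q,\,2d^2q,\,4d^2q,\dots$. If one word remains, play it.

Otherwise let $j_0$ be the first coordinate in which active words differ. Choose one active representative for each value taken by that coordinate, and let $w^1,w^2$ be two of them. Call an arm $(j,u,g,c)$ with $j>j_0$ *blind* if $g=P_{w^1,j}(u)=P_{w^2,j}(u)$.

These two polynomials are distinct and have degree below $d$. There are thus at most $d^2q$ blind arms, and each decision contains at most $d^2$ of them. Every other arm in a layer $j>j_0$ is observed by $V_{w^1}$ or $V_{w^2}$.

The phase has at most $4N$ rounds:

- Play $w^1$ and $w^2$ for $N$ rounds each.
- Play each representative for $N/q$ rounds.
- For each blind arm in some active decision, play such a decision for $N/(d^2q)$ rounds.

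All active words share the layers before $j_0$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(KT)$, every phase estimates the remaining reward of every active word to within
$$\sqrt{\Lambda/N}\,\big(q\sqrt q+dq+d^2\cdot d\sqrt q\big)\le3q^{3/2}\sqrt{\Lambda/N}=:\delta_N .$$
The three terms come from layer $j_0$, the later non-blind arms, and the blind arms.

Discard words whose estimate is more than $2\delta_N$ below the best. An optimal word survives, and all survivors have gap at most $4\delta_N$. The first phase costs at most $4d^2qS\le4q^3$. Summing over the later phases gives regret $O(q^3+q^{3/2}\sqrt{\Lambda T})=\widetilde O(q^{3/2}\sqrt T)$.

### B.2 Lower Bounds

Let $N=\lfloor T/d\rfloor\ge q^3$ and $\varepsilon=\frac18\sqrt{q/N}$. Draw a uniform word $w^*$ and independent fair bits $\zeta_1,\dots,\zeta_d$. Use $d$ phases of $N$ rounds, followed by zero rewards. In phase $j$:

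- The arms of $V_{w^*}$ in layers before $j$ have reward one.
- For each $c$, the $q$ arms $(j,u,P_{w^*,j}(u),c)$ share an independent Bernoulli reward $X_{t,c}$ of mean $\frac12+\varepsilon\zeta_j\mathbf 1[c=w_j^*]$.
- All other arms have reward zero.

The whole sequence can be drawn in advance, and $V_{w^*}$ has the largest mean reward in every round.

Fix $j$. Condition on the earlier phases and on $w^*_1,\dots,w^*_{j-1}$, which leaves $(w_j^*,\zeta_j)$ uniform. A word with a wrong prefix loses at least $q$, in its first wrong layer. A word with the correct prefix and $w_j=c$ observes only $X_{t,c}$ among the random rewards. Let $M$ and $N_c$ count rounds of these two kinds, and let $\mathbb E_0$ denote expectation given $\zeta_j=0$.

If $\mathbb E_0M\ge N/q$, the regret of the phase given $\zeta_j=0$ is at least $N\ge q^{3/2}\sqrt N$.

Otherwise, the average over $c$ of $\mathbb E_0(M+N_c)$ is at most $2N/q$. By (F4) and Jensen's inequality,
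$$\mathbb E\big[N_{w_j^*}\mid\zeta_j=1\big]\le\frac Nq+N\sqrt{\frac{4\varepsilon^2N}q}\le\frac N2 .$$
The regret of the phase given $\zeta_j=1$ is then at least $q\varepsilon N/2=q^{3/2}\sqrt N/16$.

Each phase thus contributes at least $q^{3/2}\sqrt N/32$. Summing over phases and fixing a realization of the rewards gives $\mathsf R_T^{\rm obl}=\Omega(q^{3/2}\sqrt{dT})$. Running only the first phase, with $N=T$, gives a mixture of stochastic instances and hence $\mathsf R_T^{\rm sto}=\Omega(q^{3/2}\sqrt T)$. ∎

## Appendix C. Auxiliary Lemmata

**(F1)** [ABL14] For any family of $S$-subsets of $K'$ arms, OSMD with semi-bandit feedback has regret $O(\sqrt{K'SN})$ over $N$ rounds, including against adaptive adversaries. On fixed reward sequences, the doubling trick removes the need to know $N$.

**(F2)** If $X$ is a sum of independent variables with values in $[0,b]$, then $\mathbb P(X>2\mathbb EX+\Lambda b)\le e^{-\Lambda}$. This follows from $\mathbb Ee^{X/b}\le e^{(e-1)\mathbb EX/b}$.

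**(F3)** For $x,\eta>0$ and $y,\ell\ge0$, the function $\mathrm d(y,x)=y\log(y/x)-y+x$ satisfies
$$\mathrm d(y,x)\ge(\sqrt y-\sqrt x)^2,\qquad \ell(x-y)-\frac{\mathrm d(y,x)}\eta\le\frac{\eta x\ell^2}2 .$$

**(F4)** Suppose two environments differ only in one independent Bernoulli source, whose means are $\frac12$ and $\frac12+\varepsilon$, with $0\le\varepsilon\le\frac14$. Suppose that in the first environment the source is observed $\bar N$ times in expectation up to a bounded stopping time. Then the laws of the stopped histories are within total variation $\sqrt{2\varepsilon^2\bar N}$. This follows from the chain rule for relative entropy and Pinsker's inequality. By convexity, it remains true after averaging over a common prior on the other parameters.
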